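\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}

\title{An application of self-contractedness to the metastability of the proximal point
algorithm in CAT(0) spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent We give a short, self-contained proof of the theorem of Leu\c stean and Sipo\c s on
uniform rates of metastability for the proximal point algorithm in totally bounded CAT(0)
spaces, with exactly their rates. The quantitative theory of Fej\'er monotone sequences is
replaced by the known fact that the iterates form a self-contracted sequence. Along the way
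we obtain a rate of metastability whose only parameter is the modulus of total boundedness.
\end{abstract}

\section{Introduction}

The proximal point algorithm of Martinet \cite{Mar70}, Rockafellar \cite{Roc76} and Br\'ezis
and Lions \cite{BreLio78} minimizes a convex function by solving a succession of regularized
problems. Let $X$ be a complete CAT(0) space and let $f:X\to(-\infty,+\infty]$ be convex,
proper and lower semicontinuous (lsc). Jost \cite[Lemma 2]{Jos95} showed that, for all
$\gamma>0$ and $u\in X$, the function
\begin{equation}\label{eq-res}
y\mapsto \gamma f(y)+\frac12 d^2(u,y)
\end{equation}
has a unique minimizer $J_{\gamma f}u$. The mapping $J_{\gamma f}$ is called a {\it resolvent}
of $f$. Given $x\in X$ and positive weights $(\gamma_n)$, the algorithm produces the
{\it proximal sequence}
\begin{equation}\label{eq-ppa}
x_0:=x,\qquad x_{n+1}:=J_{\gamma_n f}x_n.
\end{equation}
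Its weak convergence was established by Ba\v{c}\'ak \cite{Bac13}, who also noted the following
consequence.

\begin{theorem}[{\cite[Remark 1.7]{Bac13}}]\label{thm-bacak}
If $X$ is complete and locally compact, $f$ attains its minimum and
$\sum_{n=0}^\infty\gamma_n=\infty$, then $(x_n)$ converges in the metric of $X$ to a minimizer
of $f$.
\end{theorem}

Convergence theorems of this kind do not, as a rule, come with computable rates of convergence.
In proof mining \cite{Koh08} one therefore works with an equivalent form of the Cauchy property,
known since Tao \cite{Tao08} as {\it metastability}. Let us call a set $I$ of indices
{\it $k$-stable} if
$$d(x_i,x_j)\leq\frac1{k+1}\quad\text{for all } i,j\in I.$$
The sequence $(x_n)$ is Cauchy if and only if, for all $k\in\N$ and $g:\N\to\N$, some interval
$[N,N+g(N)]$ is $k$-stable. A {\it rate of metastability} is an upper bound, in terms of $k$ and
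$g$, on the least such $N$.

Leu\c stean and Sipo\c s \cite[Theorem 3.5]{LeuSip18a} obtained a quantitative form of
Theorem \ref{thm-bacak} for totally bounded spaces. It consists of a rate of metastability
$\Psi$ and of a second rate $\Omega$, which ensures in addition that the iterates in the stable
interval are almost fixed by the first $k+1$ resolvents. Their proof rests on two general
theorems of Kohlenbach, Leu\c stean and Nicolae on Fej\'er monotone sequences
\cite[Theorems 5.1 and 5.3]{KohLeuNic18}. To apply these, they identify the minimizers of $f$
with the fixed points of the resolvents, approximate this set by a decreasing family of sets,
and compute three kinds of moduli: for uniform closedness, for uniform Fej\'er monotonicity and
for approximate solutions. In \cite{LeuSip18b} they prove a variant with another approximating
family, again by means of the general theory. Freund and Pischke \cite{FrePis26} have recently
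carried that theory over to continuous time.

Fej\'er monotonicity says that the iterates approach every minimizer. A finitary argument has
only approximate minimizers at its disposal, and the moduli are there to control the resulting
errors. But the iterates also approach every {\it later iterate}, with no error at all:
\begin{equation}\label{eq-sc}
d(x_j,x_m)\leq d(x_i,x_m)\quad\text{whenever } i\leq j\leq m.
\end{equation}
This property, {\it self-contractedness}, was introduced for curves by Daniilidis, Ley and
Sabourau \cite{DanLeySab10}, who observed that bounded self-contracted curves in $\R^n$
converge. Daniilidis, David, Durand-Cartagena and Lemenant \cite[Theorem 4.17]{DDDL15} proved it
for proximal sequences in $\R^n$ and deduced the convergence of the algorithm. Ohta
\cite[Proposition 4.6]{Oht20} proved it in CAT(0) spaces. He also used the fact that a
self-contracted curve cannot stray far between two visits to a small ball
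\cite[Lemma 3.4]{Oht20}.

In this paper we show that this fact can take the place of the general theorems and of the
moduli that they require. Total boundedness provides the two visits, and a rate of metastability
follows at once (Corollary \ref{cor-rates}). One application of the Cauchy--Schwarz inequality
then shows that the interval so found obeys the bounds $\Psi$ and $\Omega$, which proves the
theorem of Leu\c stean and Sipo\c s as they stated it (Theorem \ref{thm-main}). We know of no
earlier use of self-contractedness for this purpose. Section \ref{sec-prelim} contains the known
estimates that we need, with full proofs, and Section \ref{sec-quant} contains the new argument.

It remains to fix some notation. We write $\N=\{0,1,2,\ldots\}$ and
$[m,n]=\{i\in\N\mid m\leq i\leq n\}$. For $h:\N\to\N$, the $r$-th iterate of $h$ is $h^{(r)}$,
with $h^{(0)}$ the identity, and
$$h^M(n):=\max_{i\leq n}h(i),\qquad \tilde h(n):=n+h(n).$$
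Following \cite{Ger08,KohLeuNic18}, we call $\alpha:\N\to\N$ a {\it modulus of total
boundedness} for $X$ if, whenever $q\in\N$ and $(y_r)$ is a sequence in $X$, one has
$d(y_r,y_s)\leq\frac1{q+1}$ for some $r<s\leq\alpha(q)$. We call $\theta:\N\to\N$ a
{\it rate of divergence} for $\sum_{n=0}^\infty\gamma_n$ if
$\sum_{n=0}^{\theta(P)}\gamma_n\geq P$ for every $P\in\N$.

\section{Preliminaries on proximal sequences}\label{sec-prelim}

From now on $X$ is a CAT(0) space. Thus any $z,y\in X$ are joined by a unique geodesic
$t\mapsto(1-t)z+ty$, $t\in[0,1]$, and for all $u\in X$,
\begin{equation}\label{eq-cat}
d^2(u,(1-t)z+ty)\leq(1-t)d^2(u,z)+td^2(u,y)-t(1-t)d^2(z,y).
\end{equation}
The function $f:X\to(-\infty,+\infty]$ is proper, lsc and convex along geodesics. As in
\cite{LeuSip18a}, speaking of the algorithm presupposes that the resolvents are defined, i.e.\
that \eqref{eq-res} attains its minimum; by Jost's result this is automatic if $X$ is complete.

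We fix a proximal sequence $(x_n)$ as in \eqref{eq-ppa}. We assume that $p$ is a minimizer of
$f$, that $b>0$ satisfies $d(x,p)\leq b$, and that $\theta$ is a rate of divergence for
$\sum_{n=0}^\infty\gamma_n$. We put $\Gamma_k:=\max_{l\leq k}\gamma_l$.

The geometry enters only through the following standard inequality (cf.\
\cite[Theorem 4.1.2]{AmbGigSav08}).

\begin{lemma}\label{lem-var}
Let $\gamma>0$, $u\in X$ and $z:=J_{\gamma f}u$. Then, for all $y\in X$,
\begin{equation}\label{eq-var}
2\gamma f(z)+d^2(u,z)+d^2(z,y)\leq 2\gamma f(y)+d^2(u,y).
\end{equation}
\end{lemma}
\begin{proof}
The point $z$ minimizes $h:=2\gamma f+d^2(u,\cdot)$. Since $f$ is proper, $h(z)$ is finite, and
we may suppose that $h(y)$ is finite too. By \eqref{eq-cat} and the convexity of $f$, for
$t\in(0,1)$,
$$h(z)\leq h((1-t)z+ty)\leq(1-t)h(z)+th(y)-t(1-t)d^2(z,y).$$
Hence $h(z)+(1-t)d^2(z,y)\leq h(y)$. Now let $t\to0$.
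\end{proof}

Three choices of $y$ give the next lemma. The choice in (ii) is the one made in Euclidean space
by B\"ohm and Daniilidis \cite[proof of Theorem 3.2]{BohDan20}, and (iii) is the basic estimate
of \cite{Bac13}.

\begin{lemma}\label{lem-basic}
\begin{enumerate}[(i)]
\item $f(x_{n+1})\leq f(x_n)$ for all $n\in\N$.
\item $(x_n)$ is self-contracted, that is, it satisfies \eqref{eq-sc}.
\item $\displaystyle\sum_{n=0}^\infty\Big(d^2(x_n,x_{n+1})
+2\gamma_n\big(f(x_{n+1})-f(p)\big)\Big)\leq b^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use \eqref{eq-var} with $\gamma=\gamma_n$, $u=x_n$ and $z=x_{n+1}$.
\begin{enumerate}[(i)]
\item Take $y=x_n$.
\item Take $y=x_m$ with $m>n$. By (i), $f(x_m)\leq f(x_{n+1})<\infty$, so
$d(x_{n+1},x_m)\leq d(x_n,x_m)$. Thus $n\mapsto d(x_n,x_m)$ is nonincreasing on $[0,m]$.
\item Take $y=p$. The $n$-th term of the series is at most $d^2(x_n,p)-d^2(x_{n+1},p)$, and
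these differences telescope.\qedhere
\end{enumerate}
\end{proof}

The last preliminary fact is obtained by essentially the computation of
\cite[Lemma 2.6.(ii) and Proposition 3.4]{LeuSip18a}.

\begin{lemma}\label{lem-reg}
Let $k,P\in\N$ satisfy $P\geq b^2(k+1)^2\Gamma_k$. Then, for every $i>\theta(P)$,
\begin{equation}\label{eq-reg}
d(x_i,J_{\gamma_l f}x_i)\leq\frac1{k+1}\quad\text{for all } l\leq k.
\end{equation}
\end{lemma}
\begin{proof}
Since $\sum_{n<i}\gamma_n\geq P$, parts (i) and (iii) of Lemma \ref{lem-basic} give
\begin{equation}\label{eq-values}
2P\big(f(x_i)-f(p)\big)\leq\sum_{n<i}2\gamma_n\big(f(x_{n+1})-f(p)\big)\leq b^2.
\end{equation}
By \eqref{eq-var} with $u=y=x_i$, and since $p$ minimizes $f$,
\[d^2(x_i,J_{\gamma_l f}x_i)\leq\gamma_l\big(f(x_i)-f(p)\big)\leq\frac{\Gamma_k b^2}{2P}
\leq\frac1{(k+1)^2}.\qedhere\]
\end{proof}

\section{Quantitative results on proximal sequences}\label{sec-quant}

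We keep the above assumptions and suppose, in addition, that $\alpha$ is a modulus of total
boundedness for $X$. Here is the whole compactness argument.

\begin{proposition}\label{prop-stable}
Let $k,q\in\N$ with $q\geq2k+1$, and let $n_0\leq n_1\leq n_2\leq\ldots$ be natural numbers.
Then $[n_r,n_{r+1}]$ is $k$-stable for some $r<\alpha(q)$.
\end{proposition}
\begin{proof}
Choose $r<s\leq\alpha(q)$ with $d(x_{n_r},x_{n_s})\leq\frac1{q+1}\leq\frac1{2k+2}$. If
$i,j\in[n_r,n_{r+1}]$, then $n_r\leq i,j\leq n_s$, so by self-contractedness
\[d(x_i,x_j)\leq d(x_i,x_{n_s})+d(x_j,x_{n_s})\leq2d(x_{n_r},x_{n_s})\leq\frac1{k+1}.\qedhere\]
\end{proof}

As is usual for monotone sequences of reals \cite[Proposition 2.27]{Koh08}, we apply this to
$n_r:=\tilde g^{(r)}(L)$ for some $L\in\N$, so that $[n_r,n_{r+1}]=[n_r,n_r+g(n_r)]$. The choices
$L=0$ and $L=\theta(P)+1$, the latter combined with Lemma \ref{lem-reg}, give the following
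rates.

\begin{corollary}\label{cor-rates}
Let $k\in\N$ and $g:\N\to\N$.
\begin{enumerate}[(i)]
\item $[N,N+g(N)]$ is $k$-stable for some $N\leq\tilde g^{(\alpha(2k+1)-1)}(0)$.
\item If $P\in\N$ and $P\geq b^2(k+1)^2\Gamma_k$, then there is an
$N\leq\tilde g^{(\alpha(2k+1)-1)}(\theta(P)+1)$ such that $[N,N+g(N)]$ is $k$-stable and
\eqref{eq-reg} holds for all $i\geq N$.
\end{enumerate}
\end{corollary}

When $b$ is small, the rates of \cite{LeuSip18a} can be smaller than these. To recover them in
all cases we bound the same $N$ in a second way, using that a short interval can be unstable
only if it contributes much to $\sum_n d^2(x_n,x_{n+1})$.

\begin{proposition}\label{prop-bound}
Let $k,q,L\in\N$ with $q\geq2k+1$, and let $g,T:\N\to\N$ satisfy
\begin{equation}\label{eq-T}
T(n)\geq L+b^2(k+1)^2g(i)^2\quad\text{whenever } i\leq n.
\end{equation}
Then $[N,N+g(N)]$ is $k$-stable for some $N$ with $L\leq N\leq T^{(\alpha(q))}(0)$.
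\end{proposition}
\begin{proof}
Put $n_r:=\tilde g^{(r)}(L)$. By Proposition \ref{prop-stable}, there is a least $R$ such that
$[n_R,n_{R+1}]$ is $k$-stable, and $R<\alpha(q)$. We take $N:=n_R\geq L$.

Let $E_s:=\sum_{n_s\leq i<n_{s+1}}d^2(x_i,x_{i+1})$, so that $\sum_sE_s\leq b^2$ by
Lemma \ref{lem-basic}.(iii). For $s<R$ the interval $[n_s,n_{s+1}]$ is not $k$-stable, so the
triangle and Cauchy--Schwarz inequalities give
$$\frac1{(k+1)^2}<\Big(\sum_{n_s\leq i<n_{s+1}}d(x_i,x_{i+1})\Big)^2\leq g(n_s)E_s.$$
Hence $g(n_s)\leq(k+1)^2g(n_s)^2E_s$. Summing, we get for all $r<R$ and all $n\geq n_r$ that
$$n_{r+1}=L+\sum_{s\leq r}g(n_s)\leq L+b^2(k+1)^2\max_{s\leq r}g(n_s)^2\leq T(n).$$
Also, $n_0=L\leq T(n)$ for every $n$. By induction on $r\leq R$, it follows that
$n_r\leq T^{(t)}(0)$ for all $t>r$. Take $r=R$ and $t=\alpha(q)$.
\end{proof}

The rates of Leu\c stean and Sipo\c s are given in Table \ref{table-rates}. We have written their
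two recursions as iterations and omitted the subscripts $b,\theta,M,\alpha$. All that is left is
to check \eqref{eq-T} for the functions being iterated.

\begin{table}[ht!]
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|}
\hline
$\Psi(k,g):=U_{k,g}^{(\alpha(4k+3))}(0)$, \quad
$U_{k,g}(n):=\Phi\big(\chi_g^M(n,4k+3)\big)$\\
$\Omega(k,g):=V_{k,g}^{(\alpha(8k+7))}(0)$, \quad
$V_{k,g}(n):=\Phi\big(\max\{2k+1,\chi_g^M(n,8k+8)\}\big)$\\
$\chi_g^M(n,r):=\max_{i\leq n}\max\{i+g(i)-1,\,g(i)(r+1)\}$\\
$\Phi(m):=\lceil b^2(m+1)^2\rceil+\beta\big(\lceil2(m+1)^2M(m)\rceil-1\big)$\\
$\beta(m):=\theta^M\big(\lceil b^2(m+1)/2\rceil\big)+1$\\
\hline
\end{tabular}
\caption{The rates $\Psi$ and $\Omega$ of \cite{LeuSip18a}}\label{table-rates}
\end{center}
\end{table}

\begin{theorem}[{\cite[Theorem 3.5]{LeuSip18a}}]\label{thm-main}
Let $b>0$, $\alpha,\theta:\N\to\N$ and $M:\N\to(0,\infty)$ be given, and let $\Psi,\Omega$ be as
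in Table \ref{table-rates}. Suppose that
\begin{enumerate}[(a)]
\item $X$ is a CAT(0) space for which $\alpha$ is a modulus of total boundedness;
\item $f:X\to(-\infty,+\infty]$ is convex, proper and lsc;
\item $x\in X$ lies within distance $b$ of a minimizer of $f$;
\item the weights $\gamma_n$ are positive, $\theta$ is a rate of divergence for their series,
and $M(k)\geq\Gamma_k$ for all $k\in\N$.
\end{enumerate}
Let $(x_n)$ be defined by \eqref{eq-ppa}. Then, for all $k\in\N$ and $g:\N\to\N$:
\begin{enumerate}[(i)]
\item there is an $N\leq\Psi(k,g)$ such that $[N,N+g(N)]$ is $k$-stable;
\item there is an $N\leq\Omega(k,g)$ such that $[N,N+g(N)]$ is $k$-stable and
$$d(x_i,J_{\gamma_l f}x_i)\leq\frac1{k+1}$$
for all $l\leq k$ and all $i\in[N,N+g(N)]$, indeed for all $i\geq N$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $i\leq n$, then in both $U_{k,g}(n)$ and $V_{k,g}(n)$ the function $\Phi$ is evaluated at a
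number $m\geq(k+1)g(i)$.
\begin{enumerate}[(i)]
\item Since $\Phi(m)\geq b^2m^2$, the function $T=U_{k,g}$ satisfies \eqref{eq-T} with $L=0$.
Apply Proposition \ref{prop-bound} with $q=4k+3$.
\item Put $P:=\lceil b^2(k+1)^2\Gamma_k\rceil$ and $L:=\theta(P)+1$. In $V_{k,g}(n)$ we also have
$m\geq k$, hence $M(m)\geq\Gamma_m\geq\Gamma_k$. The argument of $\theta^M$ in $\Phi(m)$ therefore
satisfies
$$\Big\lceil b^2\lceil2(m+1)^2M(m)\rceil/2\Big\rceil\geq P,$$
and so $\Phi(m)\geq b^2m^2+L$. Thus $T=V_{k,g}$ satisfies \eqref{eq-T}.
Proposition \ref{prop-bound} with $q=8k+7$ gives a $k$-stable interval $[N,N+g(N)]$ with
$\theta(P)<N\leq\Omega(k,g)$, and Lemma \ref{lem-reg} applies to every $i\geq N$.\qedhere
\end{enumerate}
\end{proof}

We conclude with some remarks on what else the argument gives.
\begin{enumerate}[(i)]
\item Proposition \ref{prop-stable} and Corollary \ref{cor-rates}.(i) use nothing about $(x_n)$
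except \eqref{eq-sc}, whose proof involves neither $p$ nor $\theta$. So they hold for arbitrary
positive weights, whether or not $f$ has a minimizer.
\item Since the $n_r$ in Proposition \ref{prop-stable} are arbitrary, it also bounds the number
of fluctuations: $(x_n)$ can move by more than $\frac1{k+1}$ on at most $\alpha(2k+1)-1$
non-overlapping intervals of indices.
\item The rate in Corollary \ref{cor-rates}.(i) can be much smaller than $\Psi$. If $b\geq1$ and
$g$ is constantly $1$, it equals $\alpha(2k+1)-1$, whereas $U_{k,g}(n)\geq\max\{n,4\}^2$ and hence
$\Psi(k,g)\geq2^{2^{\alpha(4k+3)}}$.
\item The modulus $\alpha$ is applied only to terms of $(x_n)$. By \eqref{eq-var} with $y=p$,
these lie in the closed ball of radius $b$ around $p$, so a modulus for that ball suffices. If
$X$ is complete and locally compact, the ball is compact by the Hopf--Rinow theorem. Then $(x_n)$
is Cauchy, and its limit minimizes $f$ by \eqref{eq-values} and lower semicontinuity. This
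recovers Theorem \ref{thm-bacak}.
\end{enumerate}

\end{document}
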